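# False Limits of a Recursive ARX Estimator for Binary Sensors: An Exact Sign Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the second of two recursive algorithms proposed by Csáji and Weyer for ARX systems observed through a binary sensor with an adjustable threshold. Its strong consistency was left open, and we disprove it. For every stable autoregressive part with at least one *negative* coefficient, we construct input coefficients and zero mean i.i.d. inputs and noises for which the algorithm, started at the origin, converges with positive probability to a wrong stable model. If the absolute values of the autoregressive coefficients sum to less than $1/2$, the noise can also have zero median, so that all the original assumptions hold. This covers first order systems with an arbitrarily small negative pole. When no median condition is imposed, the sign condition is *exact* for all stable systems. If all autoregressive coefficients are nonnegative, wrong stable limits have probability zero, and the algorithm becomes strongly consistent when projected onto a suitable set containing the true parameter.

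## 1. INTRODUCTION

The past outputs of an ARX system are unavailable as regressors when the system is observed through a binary sensor. A natural remedy is to simulate them with the current model. Csáji and Weyer [2012] combined this idea with a sign-error update, in which the sensor threshold is set to the simulated output. The resulting method, their Algorithm II, needs neither the noise distribution nor a matrix inversion. It performed well in their experiment, and they asked whether it is strongly consistent.

For unquantized errors, recursions of this type go back to Feintuch [1976] and Landau [1976]. The classical convergence condition is positive realness (Ljung [1977]), and related recursions can fail without it (Ljung et al. [1975]). The closest earlier work is by Garnett et al. [1994] and Dasgupta et al. [1994]. They showed that positive realness does not suffice for signed errors, and proved convergence under persistent excitation and a stronger condition, strict dominant passivity.

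For binary sensors, Li et al. [2024] proved convergence of a projected recursion with simulated outputs. They use a fixed threshold, a known noise distribution, and a smallness condition on the autoregressive part that depends on the noise and the input. Other recent methods use Gaussian inputs and FIR approximation (Liu et al. [2025]) or a different one-bit communication scheme (Liu et al. [2026]). These results do not decide the question about Algorithm II.

Here, we show that with random inputs and noises the deciding property is the *sign pattern* of the autoregressive coefficients $a_i^*$. Over zero mean i.i.d. inputs and noises, a false stable limit is possible if and only if some $a_i^*$ is negative. If $\sum_i|a_i^*|<1/2$, this remains true under the additional zero median assumption of Csáji and Weyer [2012].

In particular, the autoregressive polynomial of a counterexample can be arbitrarily close to $1$. Thus no margin of positive realness or dominant passivity guarantees consistency for all admissible distributions. The coefficients in the experiment of Csáji and Weyer [2012], $0.2$ and $0.3$, lie on the favourable side of the sign condition.

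### 1.1 Outline

Section 2 states the problem and the assumptions. Section 3 analyzes the averaged recursion and proves the positive result. Section 4 constructs the counterexamples, and also points out a gap in the consistency theorem for Algorithm I. Section 5 lists what remains open.

### 1.2 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm and $\mathbb I(\cdot)$ for the indicator function. We set $\operatorname{sgn}(x)\triangleq1-2\,\mathbb I(x\le0)$. The backward shift is $w$. Constants $C,\gamma>0$ and $\lambda\in(0,1)$ may change from line to line.

## 2. PRELIMINARIES

### 2.1 Problem Setting

The system and the sensor are

$$X_t=\sum_{i=1}^pa_i^*X_{t-i}+\sum_{i=1}^qb_i^*U_{t-i}+N_t,\qquad Y_t=\mathbb I(X_t\le C_t).\tag1$$

The user sees $U_t$ and $Y_t$, chooses $C_t$, and estimates $\theta^*=(a^*,b^*)$. For $\theta=(a,b)$, let $A_\theta\triangleq1-\sum_ia_iw^i$ and $B_\theta\triangleq\sum_ib_iw^i$. The true polynomials are $A^*$ and $B^*$. We call $\theta$ *stable* if $A_\theta$ has no zero in $|w|\le1$.

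Algorithm II starts from a deterministic $\hat\theta_0$, with $\hat X_t=0$ for $t<0$, and computes

$$\hat\varphi_t=(\hat X_{t-1},\dots,\hat X_{t-p},U_{t-1},\dots,U_{t-q})^T,\qquad C_t=\hat X_t=\hat\varphi_t^T\hat\theta_t,\tag2$$

$$\hat\theta_{t+1}=\Pi_t\big[\hat\theta_t+\alpha_t\hat\varphi_tS_t\big],\qquad S_t=\operatorname{sgn}(X_t-\hat X_t).\tag3$$

The truncation $\Pi_t$ uses given bounds $0<M_0<M_1<\cdots\to\infty$. It leaves its argument unchanged if its norm is at most the current bound. Otherwise, it returns $0$ and moves to the next bound.

In the *projected version*, $\Pi_t$ is instead the Euclidean projection onto a compact convex set $D$, and $\hat\theta_0\in D$.

### 2.2 System Assumptions

*Assumption 1.* The noises are i.i.d., with a continuous distribution function, zero mean and finite variance. Near zero they have a density, which is continuous and positive at zero.

*Assumption 2.* The inputs are i.i.d., independent of the noises, with zero mean and finite positive variance.

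*Assumption 3.* The parameter $\theta^*$ is stable, $A^*$ and $B^*$ are coprime, and $a_p^*b_q^*\ne0$.

*Assumption 4.* $\alpha_0=1$ and $\alpha_t=1/t$ for $t>0$.

These are the assumptions of Csáji and Weyer [2012], with exact orders, except that they also require the noise to have *zero median*. We mention that condition explicitly whenever it is imposed.

### 2.3 Filtration and Uniformly Stable Sets

The inputs and noises are two-sided sequences, $(X_t)_t$ is the stationary solution of (1), and $\mathcal F_t\triangleq\sigma\{U_k,N_k:k<t\}$.

Equation (2) can be written as $\hat\varphi_{t+1}=\Phi(\hat\theta_t)\hat\varphi_t+U_t\iota$, where $\iota$ is the $(p+1)$-st unit vector and the matrix $\Phi(\theta)$ is affine in $\theta$. A compact set $D$ is *uniformly stable* if

$$\|\Phi(\theta_n)\cdots\Phi(\theta_1)\|\le C\lambda^n\qquad\text{for all }n\text{ and all }\theta_1,\dots,\theta_n\in D.$$

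A small closed ball around a stable $\theta$ has this property, since $\Phi(\theta)$ is a contraction in a suitable norm. So does every compact subset of $\{\|a\|_1<1\}$. There, the input coordinates vanish after $q$ factors, and the maximum norm then contracts every $p$ factors.

## 3. THE AVERAGED RECURSION

### 3.1 The Mean Field

For stable $\theta$, write $B_\theta/A_\theta=\sum_{k\ge1}g_k(\theta)w^k$, with $g_k=0$ for $k\le0$. Define

$$e_k(\theta)\triangleq g_k(\theta^*)-g_k(\theta),\qquad r_k(\theta)\triangleq\big(g_{k-1},\dots,g_{k-p},\mathbb I(k=1),\dots,\mathbb I(k=q)\big)^T.$$

These sequences and their derivatives decay geometrically, locally uniformly in $\theta$. Moreover,

$$g_k=r_k^T\theta,\qquad\nabla g_k=r_k+\sum_{l=1}^pa_l\nabla g_{k-l}.\tag4$$

If the estimate is frozen at $\theta$, the stationary regressor is $\varphi_t(\theta)=\sum_kr_k(\theta)U_{t-k}$. The output error is $V_t(\theta)+W_t$, where

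$$V_t(\theta)\triangleq\sum_{k\ge1}e_k(\theta)U_{t-k},\qquad W_t\triangleq\sum_{k\ge0}d_kN_{t-k},\qquad\frac1{A^*}=\sum_{k\ge0}d_kw^k.$$

Let $Z\triangleq-W_0$ and $\psi(y)\triangleq2\,\mathbb P(Z<y)-2\,\mathbb P(Z<0)$. Since the inputs have zero mean, the mean update is

$$h(\theta)\triangleq\mathbb E\big[\varphi_0(\theta)\operatorname{sgn}(V_0(\theta)+W_0)\big]=\mathbb E\big[\varphi_0(\theta)\,\psi(V_0(\theta))\big].\tag5$$

Assumptions 1–4 are in force throughout this section.

*Lemma 1.* The function $\psi$ is Hölder continuous, and $y\psi(y)>0$ for $y\ne0$. The field $h$ is Hölder continuous on compact sets of stable parameters.

*Proof.* The noise law is a mixture that gives some weight $\pi>0$ to the uniform law on an interval $[-\delta,\delta]$. Since $a_p^*\neq0$, the companion matrix of $A^*$ is invertible. Hence, for some $\lambda\in(0,1)$, every block $d_{jp},\dots,d_{jp+p-1}$ contains a term of modulus at least $\lambda^j$.

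Select such a term in each of the first $n$ blocks, and condition on which of the corresponding noises come from the uniform component. For every interval $I$, this gives

$$\mathbb P(Z\in I)\le(1-\pi)^n+|I|/(2\delta\lambda^n).$$

Choosing $n$ with $\lambda^n$ of order $|I|^{1/2}$ proves Hölder continuity.

Let $0<y<\delta$. For large $n$, we have $|\sum_{k\ge n}d_kN_{-k}|<y/8$ with positive probability. The same bound holds with positive probability for the sum over $1\le k<n$. Each of the intervals $\pm(y/4,y/2)$ contains $N_0$ with positive probability. By independence, $\psi(-y)<0<\psi(y)$, and monotonicity extends this to all $y>0$.

Finally, $\varphi_0(\theta)$ and $V_0(\theta)$ are Lipschitz maps into $L^2$ on compact stable sets. The claim about $h$ follows from (5) and the Cauchy–Schwarz inequality. $\square$

### 3.2 Averaging

The next two lemmas follow the usual averaging method (Kushner and Yin [2003]), with the martingale decomposition of McLeish [1975]. We give proofs because the update is discontinuous and we need a probability bound.

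A *run in $D$ from time $\tau$* is an $(\mathcal F_t)$-adapted sequence $(\theta_t,\varphi_t)_{t\ge\tau}$ with $\varphi_\tau=\hat\varphi_\tau$ and

$$\theta_t\in D,\qquad\varphi_{t+1}=\Phi(\theta_t)\varphi_t+U_t\iota,\qquad|\theta_{t+1}-\theta_t|\le\alpha_t|\varphi_t|.$$

For a run and a fixed vector $\vartheta$, put $S_t=\operatorname{sgn}(X_t-\varphi_t^T\theta_t)$ and

$$\xi_t\triangleq(\theta_t-\vartheta)^T\big(\varphi_tS_t-h(\theta_t)\big),\qquad\zeta_\tau\triangleq(\hat\varphi_\tau,X_{\tau-1},\dots,X_{\tau-p}).$$

*Lemma 2.* Let $D$ be uniformly stable and $R>0$. There are $C,\gamma>0$, independent of the run and of $\tau$, such that on $\{|\zeta_\tau|\le R\}$, for all $T\ge\tau$,

$$\mathbb E\big[|\varphi_T|^2\mid\mathcal F_\tau\big]\le C,\qquad\mathbb E\Big[\sup_{m\ge T}\Big|\sum_{t=T}^m\alpha_t\xi_t\Big|\ \Big|\ \mathcal F_\tau\Big]\le C(1+T)^{-\gamma}.\tag6$$

In particular, $\sum_t\alpha_t\xi_t$ and $\sum_t\alpha_t^2|\varphi_t|^2$ converge almost surely.

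*Proof.* We condition on $\mathcal F_\tau$ throughout. Stability bounds the second moments of $\varphi_t$, $X_t$ and $\xi_t$.

Let $L=L_t\triangleq\lfloor t^{1/4}\rfloor$. At most $C(1+T)^{1/4}$ indices $t\ge T$ satisfy $t<2$ or $t-L_t<\tau$. Together they contribute at most $C(1+T)^{-3/4}$ to (6).

For any other $t$, put $n=t-L$. Replace all inputs and noises before time $n$ by independent copies. Let $X'_j$ be the resulting output, $\varphi'_j$ the resulting stationary regressor at the frozen parameter $\theta_n$, and $S'=\operatorname{sgn}(X'_t-\theta_n^T\varphi'_t)$. Then

$$\mathbb E[\varphi'_tS'\mid\mathcal F_n]=h(\theta_n).$$

For $n\le j\le t$, the $L^2$ norm of $\theta_j-\theta_n$ is at most $CL/t$, and

$$\varphi_{j+1}-\varphi'_{j+1}=\Phi(\theta_n)(\varphi_j-\varphi'_j)+\big(\Phi(\theta_j)-\Phi(\theta_n)\big)\varphi_j.$$

Consequently, both $\varphi_t-\varphi'_t$ and the difference of the two output errors have $L^1$ norm at most $C(\lambda^L+L/t)\le Ct^{-1/2}$.

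If $S_t\ne S'$, then either the two output errors differ by more than $t^{-1/4}$, or the primed error has modulus at most $t^{-1/4}$. Given $\mathcal F_n$, the primed error contains an independent summand distributed as $W_0$. Markov's inequality and Lemma 1 therefore give $\mathbb P(S_t\ne S')\le Ct^{-\gamma}$. By the Cauchy–Schwarz inequality and the Hölder continuity of $h$,

$$\mathbb E\,\big|\mathbb E[\xi_t\mid\mathcal F_{t-L_t}]\big|\le Ct^{-\gamma}.$$

These conditional means contribute at most $C(1+T)^{-\gamma}$ to (6). The remainder of $\xi_t$ is

$$\sum_{j=0}^{L_t}\big(\mathbb E[\xi_t\mid\mathcal F_{t+1-j}]-\mathbb E[\xi_t\mid\mathcal F_{t-j}]\big).$$

For fixed $j$, the summands are martingale differences in $t$ with bounded second moments, and they occur only for $t\ge j^4$. Doob's inequality bounds their total contribution by

$$C\sum_{j\ge0}\big(1+\max(T,j^4)\big)^{-1/2}\le C(1+T)^{-1/4}.$$

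This proves (6). Letting $T\to\infty$, with $R$ arbitrary, gives the almost sure statements. $\square$

*Lemma 3.* Use step-sizes $\sigma\alpha_t$, where $0<\sigma\le1$. Let $D$ be uniformly stable, and suppose that

$$\ell(\theta)\triangleq(\vartheta-\theta)^Th(\theta)>0\qquad\text{for all }\theta\in D\setminus\{\vartheta\}.\tag7$$

(a) Almost surely, if $\hat\theta_t\in D$ for all large $t$, then $\hat\theta_t\to\vartheta$.

(b) If $D$ is convex and contains $\vartheta$, the version projected onto $D$ converges to $\vartheta$ almost surely.

(c) Let $D$ be the ball of radius $2\rho$ around $\vartheta$, lying within the bound $M_0$. On $\{|\hat\theta_\tau-\vartheta|\le\rho,\ |\zeta_\tau|\le R\}$, the iterates stay in $D$ without truncation and converge to $\vartheta$ with conditional probability at least $1-C\sigma(1+\tau)^{-\gamma}$. The constants do not depend on $\sigma$ or $\tau$.

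*Proof.* Follow the algorithm from time $\tau$ until an update is truncated or falls outside $D$. Reject that update and keep the parameter constant afterwards. This defines a run, and

$$|\theta_t+\sigma\alpha_t\varphi_tS_t-\vartheta|^2=|\theta_t-\vartheta|^2-2\sigma\alpha_t\ell(\theta_t)+2\sigma\alpha_t\xi_t+\sigma^2\alpha_t^2|\varphi_t|^2.\tag8$$

Suppose the run is never stopped. By Lemma 2, $|\theta_t-\vartheta|$ converges and $\sum_t\alpha_t\ell(\theta_t)<\infty$. Since $\sum_t\alpha_t=\infty$, compactness and (7) force $\theta_t\to\vartheta$.

On the event in (a), uniform stability and $U_t=o(t)$ imply $\alpha_t\hat\varphi_t\to0$. The arguments of $\Pi_t$ are then bounded, so only finitely many truncations occur. Hence the run from some $\tau$ is never stopped, which proves (a).

The projected version is itself a run, and projection does not increase the distance to $\vartheta$. The same argument proves (b).

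In (c), stopping requires a partial sum of the last two terms of (8) to exceed $3\rho^2$. Lemma 2 and Markov's inequality bound the probability of this event. $\square$

### 3.3 Nonnegative Coefficients

*Theorem 1.* Let Assumptions 1–4 hold. Suppose that either

- $a_i^*\ge0$ for all $i$, or
- $\|a^*\|_1<1$, and the input or the noise is symmetrically distributed.

Then, for every uniformly stable $D$, Algorithm II converges to $\theta^*$ almost surely on the event that $\hat\theta_t\in D$ for all large $t$. In particular, convergence to a stable parameter other than $\theta^*$ has probability zero. If $D$ is also convex and contains $\theta^*$, the projected version is strongly consistent.

*Proof.* We verify (7) for $\vartheta=\theta^*$, using the convexity argument behind the multipliers of Zames and Falb [1968] and Willems and Brockett [1968].

In the first case, stability gives $A^*(1)>0$, so $\|a^*\|_1<1$ in both cases. For stable $\theta$, the model equations give $A^*V_t(\theta)=\varphi_t(\theta)^T(\theta^*-\theta)$. Hence

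$$\ell(\theta)=\mathbb E\Big[\Big((1-\|a^*\|_1)V_0+\sum_i|a_i^*|\big(V_0-\operatorname{sgn}(a_i^*)V_{-i}\big)\Big)\psi(V_0)\Big].$$

The function $\Psi(y)\triangleq\int_0^y\psi$ is convex, so $(y-y')\psi(y)\ge\Psi(y)-\Psi(y')$. By stationarity,

$$\ell(\theta)\ge\mathbb E\Psi(V_0)-\sum_i|a_i^*|\,\mathbb E\Psi\big(\operatorname{sgn}(a_i^*)V_0\big)=(1-\|a^*\|_1)\,\mathbb E\Psi(V_0).$$

In the second case, the equality holds because $V_0$ is symmetric or $\Psi$ is even. By Lemma 1, the right hand side is positive unless all $e_k(\theta)$ vanish. By Assumption 3, that happens only at $\theta=\theta^*$.

Lemma 3 now applies. For the statement about stable limits, cover the stable parameters by the interiors of countably many uniformly stable balls. $\square$

## 4. FALSE LIMITS

### 4.1 One Negative Coefficient Suffices

We first describe the idea for $p=q=1$, with $a^*<0<b^*$. If the input consists of rare pulses, the mean update of $a$ at $b=b^*$ is approximately proportional to

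$$\chi(e_2)+a\chi(e_3)+a^2\chi(e_4)+\cdots,$$

where $\chi$ is an increasing function determined by the pulses and the noise. For small $a>0$, we have $e_2<0<e_3$. The first term pushes towards $a^*$, and the second pushes away from it. A skewed noise can make $|\chi(e_2)|$ so small that the terms balance. A large slope of $\chi$ at $e_2$ then makes the balance attracting.

*Theorem 2.* Let $A^*$ be stable of degree $p$, with $a_m^*<0$ for some $m$. Fix the truncation bounds and $\varepsilon>0$, and let $q=p$. There are $b^*$ with $|b^*|<\varepsilon$, a bounded input, and a noise with a smooth, everywhere positive density, such that Assumptions 1–3 hold and the following is true under Assumption 4. For some stable $\theta^\dagger\ne\theta^*$, the event

$$\big\{\hat\theta_t\to\theta^\dagger,\ \ |\hat\theta_t|<\varepsilon\text{ for all }t,\ \text{ no truncation occurs}\big\}\tag9$$

(a) has positive probability if $\hat\theta_0=0$;

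(b) has probability greater than $1-\varepsilon$ for every $\hat\theta_0$ in a neighbourhood of $\theta^\dagger$.

If $\|a^*\|_1<1/2$, the noise can also be chosen with zero median.

*Proof.* Decrease $\varepsilon$ so that $\varepsilon<|a^*|$ and the ball $\{|\theta|\le\varepsilon\}$ lies in $\{\|a\|_1\le1/2\}$ and within the bound $M_0$. For a function $\chi$, define the auxiliary field

$$H(\theta)\triangleq\sum_{k\ge1}r_k(\theta)\,\chi(e_k(\theta)).\tag{10}$$

We will (i) construct a family of systems and wrong models; (ii) give conditions on $\chi$ under which one of these models is an attracting zero of $H$; (iii) choose the noise; (iv) choose the input; and (v) prove convergence.

**Part (i): Systems and models.** Choose $x_1=\cdots=x_p=0$ and $x_{p+1},\dots,x_{2p}\le0$ such that

$$\beta\triangleq\sum_{l=1}^pa_l^*x_{2p+1-l}>0,\qquad\beta'\triangleq x_{2p}-\sum_{l=1}^pa_l^*x_{2p-l}\ne0.\tag{11}$$

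To do so, set $x_{2p+1-m}=-1$ and all other entries to zero. If this gives $\beta'=0$, then $m\ge2$, and we make $x_{2p}$ slightly negative. This is the only place where $a_m^*<0$ is used.

For $a\in\mathbb R^p$, let $A_a=1-\sum_ia_iw^i$. We seek $B_a^*$ and $B_a$ in the span of $w,\dots,w^p$ with

$$B_a^*A_a-B_aA^*\equiv A^*A_a\sum_{k=1}^{2p}x_kw^k\pmod{w^{2p+1}}.\tag{12}$$

This is a square linear system. At $a=0$ it is nonsingular, because $BA^*$ has degree greater than $p$ for every nonzero $B$ in that span. Thus it has a unique solution for small $a$, which depends smoothly on $a$.

Let $\theta_a$ be the parameter of the model $B_a/A_a$. When the true system is $B_a^*/A^*$, equation (12) gives

$$e_k(\theta_a)=x_k,\qquad1\le k\le2p.$$

At $a=0$, the series $A^*\sum_ke_kw^k$ is a polynomial of degree at most $2p$, so $e_{2p+1}=\beta$. The coefficient of $w^{2p}$ in (12) shows that the model has $b_p=\beta'/a_p^*\ne0$.

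It follows that $r_1,\dots,r_{2p}$ are linearly independent at $a=0$. Indeed, the input parts of $r_1,\dots,r_p$ are the unit vectors. The vectors $r_{p+1},\dots,r_{2p}$ have zero input parts, and their output parts form a triangular matrix with diagonal $b_p$.

The solution of (12) is linear in $x$. After multiplying $x$ by a small positive number, we can therefore fix a closed ball of values of $a$ around $0$ on which $|\theta_a|<\varepsilon/3$, $|b^*|<\varepsilon$, $e_{2p+1}(\theta_a)\ge\beta/2$, and, at $\theta_a$,

$$\sum_{k\le2p}r_kr_k^T\succeq c_1I,\qquad\sum_k\|\nabla r_k\|\le C_1,\qquad\sum_k|\nabla g_k-r_k|^2\le C_1|a|^2.\tag{13}$$

Here $c_1,C_1>0$, and the last bound follows from (4). Put $\Lambda\triangleq2(C_1+2)/c_1$.

**Part (ii): An attracting zero.** We claim that for every $c_0>0$ there is $\delta>0$ with the following property. Let $\chi$ be smooth and nondecreasing, with $\chi(0)=0$. Put $\kappa\triangleq\max_k|\chi(x_k)|$, and suppose that

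$$|\chi|\le1,\qquad\chi(\beta/2)\ge c_0,\qquad\min_{k\le2p}\chi'(x_k)\ge\Lambda,\qquad\kappa^2(1+\sup\chi')\le\delta.\tag{14}$$

Then, for some $a$ in the ball of Part (i), with true numerator $B_a^*$,

$$H(\theta_a)=0,\qquad v^T\nabla H(\theta_a)v\le-|v|^2\quad\text{for all }v.\tag{15}$$

For $n>2p$, we have $r_n=\sum_la_lr_{n-l}$. Let $f_{p+1},\dots,f_{2p}$ be the unit vectors of $\mathbb R^p$, and continue by $f_n=\sum_la_lf_{n-l}$. Then $f_n$ is the coordinate vector of $r_n$ with respect to $r_{p+1},\dots,r_{2p}$. Since $\|a\|_1\le1/2$, the $f_n$ decay geometrically, uniformly in $a$. Summing their recursion gives

$$\sum_{n>2p}\|f_n\|_1\le2p\|a\|_1.\tag{16}$$

The terms with $k\le p$ in (10) vanish at $\theta_a$. Hence $H(\theta_a)=0$ is equivalent to

$$y+T(a)a=0,\qquad y\triangleq\big(\chi(x_{p+1}),\dots,\chi(x_{2p})\big)^T.$$

Here $T(a)$ is continuous in $a$, and by (16) its $l$-th column is

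$$\sum_{n>2p}\chi(e_n)f_{n-l}=\sum_{i=1}^l\chi(e_{2p+i})f_{2p+i-l}+O(|a|).$$

After reversing the order of the columns, the main terms form a triangular matrix. Its entries are bounded by $1$, and its diagonal entries equal $\chi(e_{2p+1})\ge c_0$. Thus $\|T(a)^{-1}\|\le C_2$ on a ball around $0$. Both $C_2$ and that ball depend on $\chi$ only through $c_0$.

For small $\delta$, the map $a\mapsto-T(a)^{-1}y$ sends the ball $\{|a|\le C_2\sqrt p\,\kappa\}$ into itself. Brouwer's theorem gives an $a$ in this ball with $H(\theta_a)=0$.

We now differentiate (10) with the true system held fixed. For a unit vector $v$,

$$v^T\nabla Hv=\sum_k\chi(e_k)\,v^T\nabla r_kv-\sum_k\chi'(e_k)(r_k^Tv)(\nabla g_k^Tv).$$

Using $(r_k^Tv)(\nabla g_k^Tv)\ge\frac12(r_k^Tv)^2-\frac12|\nabla g_k-r_k|^2$, together with (13) and (14), we obtain

$$v^T\nabla H(\theta_a)v\le C_1-\tfrac12\Lambda c_1+\tfrac12C_1|a|^2\sup\chi'\le-2+\tfrac12pC_1C_2^2\delta.$$

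This proves (15) for small $\delta$.

**Part (iii): The noise.** We construct a noise for which (14) is satisfied by a finite sum

$$\chi(x)=\sum_j\nu_ju_j\psi(u_jx),\qquad\nu_j>0.\tag{17}$$

Note that $\psi$ does not depend on $b^*$. Let $K\triangleq(2/\beta)\max_k|x_k|$.

We start with a finitely supported i.i.d. noise $N^\circ$. We require that $Z^\circ\triangleq-\sum_kd_kN^\circ_{-k}$ avoids $(-K-1,1/2)$ and has $1/2$ in its support. In general, the constant $N^\circ=-A^*(1)/2$ does this.

If $\|a^*\|_1<1/2$, we make a different choice, with zero median. In this case,

$$r\triangleq\sum_{k\ge1}|d_k|\le\frac{\|a^*\|_1}{1-\|a^*\|_1}<1,\qquad d\triangleq\sum_{k\ge0}d_k\ge1-r.$$

Let $E_k$ be independent fair signs. For $0<s<1-r$, put

$$N^\circ_{-k}=-\frac{\mu+E_k}{2s},\qquad\mu\triangleq\frac{s-1+r}{d}\in(-1,0).$$

Then $N^\circ$ is positive or negative with probability $1/2$ each. The sum $\sum_kd_kE_k$ avoids $(-1+r,1-r)$ and has $1-r$ in its support. Hence $Z^\circ$ avoids $(1/2-(1-r)/s,\,1/2)$ and has $1/2$ in its support. A small $s$ meets our requirement.

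In either case, add to $N^\circ$ an independent term with a smooth density. Take its support so small that the sign of $N^\circ$ is preserved and $Z^\circ$ changes by at most $1/8$. Keeping the same notation, we have

$$\mathbb P(-K-\tfrac14\le Z^\circ\le\tfrac14)=0,\qquad\pi\triangleq\mathbb P(\tfrac14<Z^\circ<\tfrac34)>0.\tag{18}$$

Fix a constant $R_0\ge1+\sum_k|d_kN^\circ_{-k}|$. Let $J$ have a symmetric, smooth, compactly supported density that is positive on $[-R_0,R_0]$. For small $\eta>0$, put

$$Q\triangleq\eta^{-2},\qquad Q'\triangleq Q-4(1-\eta)\,\mathbb E[N^\circ]/\eta.$$

Define $N$ as the following mixture.

| Component | Probability |
|---|---|
| $N^\circ$ | $1-\eta$ |
| standard normal | $\eta/2$ |
| $-Q+J$ | $\eta/4$ |
| $Q'+J$ | $\eta/4$ |

This noise has zero mean, finite variance, and a smooth positive density with bounded derivatives. In particular, $\psi$ is smooth. For small $\eta$, the noise has zero median whenever $N^\circ$ does.

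Couple $N$ and $N^\circ$ so that they agree when the first component is drawn. The first $n$ pairs all agree with probability at least $1-n\eta$. The remaining terms of $\sum_k|d_k||N_{-k}-N^\circ_{-k}|$ have expected sum at most $CQ\lambda^n$. Taking $n$ to be a large multiple of $\log(1/\eta)$, we get

$$\mathbb P\Big(\sum_k|d_k||N_{-k}-N^\circ_{-k}|\ge\tfrac14\Big)=O\big(\eta\log(1/\eta)\big).$$

Together with (18), this gives, for small $\eta$,

$$|\psi(-K)|=O\big(\eta\log(1/\eta)\big),\qquad\psi(1)\ge\pi.\tag{19}$$

If $f_N$ is the noise density, then $\psi'(z)=2\,\mathbb Ef_N(-z-\sum_{k\ge1}d_kN_{-k})$. The sum lies in $[-R_0,R_0]$ with probability at least $1/2$. Therefore, with $c,C>0$ independent of $\eta$,

$$\sup\psi'\le C,\qquad\psi'(0)\ge c\eta,\qquad\psi'(Q)\ge c\eta.\tag{20}$$

The two lower bounds come from the second and third components of the mixture. Now define

$$\chi(x)\triangleq\frac14\psi\Big(\frac{2x}\beta\Big)+\frac\Lambda{c\eta}\sum_{k:\,x_k<0}\frac{x_k}Q\,\psi\Big(\frac{Qx}{x_k}\Big).\tag{21}$$

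This has the form (17), and each of its terms is nondecreasing. The term indexed by $k$ is uniformly $O(\eta)$. By (20), its slope is at least $\Lambda$ both at $x_k$ and at $0$. Thus the first three conditions in (14) hold for small $\eta$, with $c_0=\pi/4$.

Finally, (19) and (20) give $\kappa=O(\eta\log(1/\eta))$ and $\sup\chi'=O(1/\eta)$. So $\kappa^2(1+\sup\chi')\to0$. Fix $\eta$ so that (14) holds, and fix the $a$ supplied by Part (ii).

**Part (iv): The input.** For small $\omega>0$, let $U$ take the value $u_j$ of (17) with probability $\omega\nu_j$. Otherwise, let it be uniform on the interval with centre $\bar u$ and half-length $|\bar u|+\omega$, where $\bar u=O(\omega)$ is chosen to make $\mathbb EU=0$. The input is bounded uniformly in $\omega$, and $\mathbb E|U|=O(\omega)$. Its support contains a neighbourhood of $0$.

Let $F$ be a smooth function with $F(0)=0$ and $\nabla F(0)=0$. On bounded sets, $|F(z+z')-F(z)-F(z')|\le C|z||z'|$ and $|F(z)|\le C|z|^2$. For vectors $z_k$ with $\sum_k|z_k|$ bounded, independence therefore gives

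$$\mathbb EF\Big(\sum_kz_kU_{-k}\Big)=\sum_k\mathbb EF(z_kU_{-k})+O(\omega^2)=\omega\sum_{k,j}\nu_jF(u_jz_k)+O(\omega^2).$$

Apply this with $z_k=(r_k,e_k,\nabla r_k,\nabla e_k)$ to the integrand in (5), and to its derivative

$$\nabla\varphi_0\,\psi(V_0)+\psi'(V_0)\,\varphi_0\nabla V_0^T.$$

We obtain $h/\omega\to H$ and $\nabla h/\omega\to\nabla H$, locally uniformly on the stable parameters.

By (15), we can choose a uniformly stable closed ball $D_0\subset\{|\theta|<\varepsilon/3\}$ around $\theta_a$ on which $r_1,\dots,r_{2p}$ are independent and $v^T\nabla Hv\le-|v|^2/2$. For small $\omega$, the symmetric part of $\nabla h$ is negative definite on $D_0$, and $h$ points strictly inwards on its boundary.

Both properties survive a small perturbation of $b^*$. We make such a perturbation to ensure that $b_p^*\ne0$ and that $A^*$ and $B^*$ are coprime. By Brouwer's theorem, $h$ has a zero $\theta^\dagger$ in the interior of $D_0$. Integrating $\nabla h$ along segments gives

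$$(\theta^\dagger-\theta)^Th(\theta)>0\qquad\text{on }D_0\setminus\{\theta^\dagger\}.\tag{22}$$

We have $\theta^\dagger\ne\theta^*$, since $|\theta^\dagger|<\varepsilon<|a^*|$. We also have $\theta^\dagger\ne0$, since $r_{p+1}(0)=0$.

**Part (v): Convergence.** Multiplying all inputs and noises by $\sigma$ multiplies $X_t$ and $\hat\varphi_t$ by $\sigma$ and preserves the assumptions. For the estimates, this is equivalent to keeping the original laws and using the step-sizes $\sigma\alpha_t$. We work with the latter description.

Take a ball $D\subset D_0$ of radius $2\rho$ around $\theta^\dagger$, and choose $R$ with $\mathbb P(|\zeta_0|>R)<\varepsilon/2$. By (22) and Lemma 3(c) with $\tau=0$, statement (b) holds for small $\sigma$. Fix such a $\sigma$.

For (a), we first construct a deterministic trajectory from $0$ to $\theta^\dagger$. Let the input equal a small $u>0$ at the nonnegative multiples of $2p+1$, and zero at all other times. Prescribe the signs by

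$$S_t=\operatorname{sgn}(\Delta_t),\qquad\Delta_t\triangleq\hat\varphi_t^T(\theta^\dagger-\hat\theta_t)=B_{\theta^\dagger}U_t-A_{\theta^\dagger}\hat X_t.$$

Then

$$|\hat\theta_{t+1}-\theta^\dagger|^2=|\hat\theta_t-\theta^\dagger|^2-2\sigma\alpha_t|\Delta_t|+\sigma^2\alpha_t^2|\hat\varphi_t|^2.$$

As long as $|\hat\theta_t-\theta^\dagger|\le2|\theta^\dagger|$, the iterates lie in a uniformly stable set and $|\hat\varphi_t|\le Cu$. For small $u$, induction shows that both bounds hold forever. In particular, $|\hat\theta_t|\le3|\theta^\dagger|<\varepsilon$. Moreover, $|\hat\theta_t-\theta^\dagger|$ converges and $\sum_t\alpha_t|\Delta_t|<\infty$.

Hence there are pulse times $t_n\to\infty$ such that $\max_{|t-t_n|\le3p}|\Delta_t|\to0$ and $\hat\theta_{t_n}$ converges to some $\theta$. The increments of $\hat\theta_t$ tend to zero, so $A_\theta\hat X_t=B_\theta U_t+o(1)$ on these windows. Therefore,

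$$(A_\theta B_{\theta^\dagger}-A_{\theta^\dagger}B_\theta)U_t=A_\theta\Delta_t+o(1)=o(1),\qquad t=t_n+1,\dots,t_n+2p.$$

The left hand sides are $u$ times the coefficients of the polynomial in parentheses, so that polynomial vanishes. Thus $\theta$ and $\theta^\dagger$ have the same impulse response. By (4) and the independence of $r_1,\dots,r_{2p}$, they are equal. The deterministic trajectory therefore converges to $\theta^\dagger$.

Take $u$ small enough to belong to the support of the input, and fix a large $\tau$. With positive probability, $U_{-p},\dots,U_{\tau-1}$ are as close as we wish to their prescribed values. Since the noise density is everywhere positive, there is also positive conditional probability that, for all $0\le t<\tau$, the error $X_t-\hat X_t$ has the prescribed sign and modulus less than $1$.

For fixed signs, the iterates depend continuously on the inputs. So, with positive probability, they remain in $\{|\theta|<\varepsilon\}$ up to time $\tau$ and satisfy $|\hat\theta_\tau-\theta^\dagger|\le\rho$ and $|\zeta_\tau|\le R'$, where $R'$ does not depend on $\tau$. For large $\tau$, the bound in Lemma 3(c) is positive. This proves (a). $\square$

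### 4.2 The Exact Condition

*Corollary 1.* Let $A^*$ be stable of degree $p$. The following are equivalent.

(a) All $a_i^*$ are nonnegative.

(b) For every $\hat\theta_0$, and all $q$, $b^*$, inputs and noises satisfying Assumptions 1–4, Algorithm II converges to a stable parameter other than $\theta^*$ with probability zero.

If $\|a^*\|_1\le\rho<1$ and $R>0$, they are also equivalent to the following.

(c) The version projected onto $\{\|a\|_1\le\rho,\ |b|\le R\}$ is strongly consistent for all such systems with $|b^*|\le R$.

If $\|a^*\|_1<1/2$, the equivalences remain valid when only zero median noises are allowed.

*Proof.* Theorem 1 shows that (a) implies (b) and (c). If (a) fails, Theorem 2 contradicts (b). For small $\varepsilon$, the projection is inactive on the event (9), so Theorem 2 also contradicts (c). $\square$

### 4.3 A Remark on Algorithm I

Algorithm I of Csáji and Weyer [2012] applies the sign update to an FIR approximation of order $p+q$. Their Theorem 1 asserts its strong consistency, but needs an additional hypothesis. Their equation (37) uses the noise where the whole unmodelled part of the output should appear, and the distribution of that part can have a gap around zero.

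For example, let $p=q=1$, $a^*=1/3$ and $b^*=1$, and let $M_0$ be large. Take $U_t=\pm\sigma$ with equal probabilities, and $N_t$ uniform on $[-\sigma/54,\sigma/54]$. The FIR parameter is $\bar\theta^*=(1,1/3)$. The unmodelled part differs from $U_{t-3}/9$ by at most $\sigma/12$. Hence the observed sign is $\operatorname{sgn}(U_{t-3})$ whenever $\|\hat\theta_t-\bar\theta^*\|_1<1/36$.

Each coordinate of $\sum_t\alpha_t(U_{t-1},U_{t-2})\operatorname{sgn}(U_{t-3})$ is a martingale with variance less than $3\sigma^2$. Start at $\ell_1$ distance $1/72$ from $\bar\theta^*$. By Kolmogorov's inequality, with probability tending to one as $\sigma\to0$, the iterates never move by more than $1/144$ in $\ell_1$ from their starting point. The post-processing map $(c_1,c_2)\mapsto(c_2/c_1,c_1)$ is a homeomorphism on this region, so the final estimates do not converge to $\theta^*$.

Such a gap cannot occur when the noise density is everywhere positive, as it is in Theorem 2.

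## 5. CONCLUDING REMARKS

We have answered the consistency question of Csáji and Weyer [2012] in the negative. Under all of their assumptions, Algorithm II can converge to a wrong model for every first order pole in $(-1/2,0)$. Without the median condition, false stable limits are possible exactly when an autoregressive coefficient is negative, whatever the order $p$.

The examples use strongly skewed inputs and noises. Some asymmetry is unavoidable: when $\|a^*\|_1<1$, Theorem 1 shows that symmetry of either distribution excludes false stable limits.

Two questions remain. We do not know whether a zero median counterexample exists for every stable $A^*$ with a negative coefficient and $\|a^*\|_1\ge1/2$. For nonnegative coefficients, we proved unconditional strong consistency only for the projected version. Whether expanding truncations alone suffice is open.
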